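\documentclass[12pt,letterpaper]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{\textsc{Pure Saddle Points and Small Supports in \\ Zero-Sum Games with Random Costs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract} Consider a symmetric two-player zero-sum game, either finite or compact and continuous, in which the costs of the actions receive a commonly observed Gaussian shock. Suppose that, relative to some additively separable game, the opponent can move the payoff difference between any two mixed actions by at most $R$ standard deviations of their cost difference. We prove that a pure saddle point exists with probability at least $e^{-R^2/2}$. More generally, the size of the smallest optimal support is stochastically dominated by $1+2L$, where $L$ is Poisson with mean $R^2/2$. The bound requires no concavity, does not involve the number of actions, and is sharp for every $R$ and every support size. For finite games with payoffs in $[-M,M]$ and independent shocks whose log-densities fall at rate at most one, such as logit shocks, the expected size of the smallest optimal support is $1+O(M^2)$, and this order is best possible. Both bounds have counterparts for finite zero-sum games without symmetry. We apply them to finite population evolutionary stable strategies.

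\noindent \textbf{JEL-Classifications: } C62, C72, C73.
\end{abstract}

\thispagestyle{empty}

\newpage \setcounter{page}{1}\setlength{\baselineskip}{1.5em}

\section{Introduction}

When can a zero-sum game be solved without mixing, and how much mixing is needed otherwise? The classical answers to the first question restrict the shape of the payoffs. Shapley (1964) requires a saddle point in every 2x2 submatrix, and Radzik (1991) combines a condition on submatrices with quasiconcavity. Duersch, Oechssler, and Schipper (2010) show that a finite \emph{symmetric} zero-sum game has a pure saddle point if it is quasiconcave, and in particular if it is additively separable. By passing to relative payoffs, they obtain finite population evolutionary stable strategies in many economic games. Iimura and Watanabe (2016) extend the quasiconcavity theorem to weakly unilaterally competitive games.

Such conditions are fragile. Fixed costs can destroy quasiconcavity, and with two-dimensional actions even a bilinear game may be rock-paper-scissors.\footnote{Take $\pi(x,y)=x_1y_2$ on the vertices of an equilateral triangle centered at the origin and form relative payoffs. This example also shows that Corollary 5 in Duersch, Oechssler, and Schipper (2010) needs one-dimensional actions.} The theory of random games suggests that little survives without them. If the payoffs are drawn independently from a continuous distribution that is symmetric around zero, then a pure saddle point is exponentially unlikely in the number of actions, and optimal strategies use on average about half of all actions. See Goldman (1957) and Jonasson (2004) for square matrices and Brandl (2017) for symmetric games.

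In this paper the strategic interaction is fixed and may have any shape. Only the \emph{costs} of the actions are random, and both players see them before they play. Every realization is thus an ordinary game with complete information, in contrast to the purification argument of Harsanyi (1973). We show that in this model the amount of mixing is governed by the strength of the interaction relative to the cost shock.

Our main result, Theorem~\ref{poisson}, concerns Gaussian shocks with an arbitrary covariance in symmetric zero-sum games that are finite, or compact and continuous. Let $R$ bound the distance of the game from the additively separable games, measured in standard deviations of the shock (Definition~\ref{radius}). Let $N$ be the smallest number of actions used by an optimal strategy. Then
\begin{equation*}
\Pr(N\leq 2j+1)\ \geq\ e^{-R^2/2}\sum_{i=0}^{j}\frac{(R^2/2)^i}{i!}\qquad\mbox{for } j=0,1,2,\ldots
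\end{equation*}
In particular, a pure saddle point exists with probability at least $e^{-R^2/2}$, and $\E N\leq 1+R^2$. The existence result of Duersch, Oechssler, and Schipper (2010) for continuous additively separable games is the case $R=0$. For no $R$ and no $j$ can the right-hand side be increased. The zero-sum property cannot be dropped: without it, pure equilibria may be arbitrarily unlikely for every $R>0$.

For smooth payoffs and suitably correlated shocks, $R$ stays bounded however finely the actions are spaced. For independent shocks, $R$ may grow with the number of actions, and a different argument is needed. Theorem~\ref{independent} covers finite games whose payoffs are within $M$ of an additively separable game, and independent shocks whose log-densities fall at rate at most one. This class contains logit and exponential shocks, but not Gaussian ones. We show that $N$ again has a tail of Poisson type and that $\E N=1+O(M^2)$. The order $M^2$ is best possible, while our constant is not meant to be.

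Earlier bounds on supports are of two kinds. For exact equilibria there are bounds in terms of the rank of the payoff function (see Stein, Ozdaglar, and Parrilo, 2008), on which we impose no restriction. For arbitrary games with $n$ actions and payoffs in $[-1,1]$, Alth\"{o}fer (1994) and Lipton and Young (1994) find $\varepsilon$-optimal strategies with $O(\varepsilon^{-2}\log n)$ actions. Our strategies are exactly optimal in the perturbed game, and $n$ does not enter. Random costs of actions are also used by Attias et al.\ (2025), who bound the time needed to compute equilibria.

The proof of Theorem~\ref{poisson} rests on an analogue for zero-sum games of Steiner's formula for the volume of a parallel body. We borrow from convex geometry the idea of integrating a Gaussian density against such a formula (see McCoy and Tropp, 2014, and Lotz et al., 2020). In that literature, Chevet (1976) and McMullen (1991) bound intrinsic volumes by the terms of an exponential series, and Amelunxen and B\"{u}rgisser (2015) describe the solutions of Gaussian cone programs. The partition of the space of costs that we use is of the kind known for complementarity problems since Samelson, Thrall, and Wesler (1958). What is special to our problem is that skew-symmetric matrices of odd order are singular, a fact used in game theory since Kaplansky (1945). This parity turns the formula into a sharp inequality. The proof of Theorem~\ref{independent} counts equilibria support by support, as in McLennan (2005), and controls the resulting sum by a uniqueness property of an auxiliary game.

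Section 2 proves the two theorems, shows that they are sharp in the senses just described, and removes the symmetry assumption. Section 3 turns to relative payoff games and evolutionary stability.

\section{Saddle Points in Perturbed Zero-Sum Games}

A symmetric two-player zero-sum game $(X,\Delta)$ is given by a set of actions $X$ and a payoff function with $\Delta(x,y)=-\Delta(y,x)$. Throughout, $X$ is a compact metric space, possibly finite, and $\Delta$ is continuous. Payoffs are extended to mixed actions by taking expectations. A mixed action $p$ is \emph{optimal} if $\Delta(x,p)\leq 0$ for all $x\in X$. Since $\Delta(p,p)=0$, this holds if and only if $p$ is concentrated on the maximizers of $\Delta(\cdot,p)$. The optimal strategies form a nonempty convex set. The game is \emph{additively separable} if $\Delta(x,y)=f(x)-f(y)$ for some function $f$.

A \emph{shock} is a random continuous function $G:X\longrightarrow\R$. We think of $G(x)$ as a saving in the cost of action $x$. The perturbed game is
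\begin{equation*}
\Delta_G(x,y)=\Delta(x,y)+G(x)-G(y).
\end{equation*}

\begin{defin}[Support size] The support size $N\in\{1,2,\ldots,\infty\}$ is the least number of actions in the support of an optimal strategy of $(X,\Delta_G)$.
\end{defin}

By compactness, $\{N\leq n\}$ is a closed set of functions $G$ in the supremum norm, so $N$ is a random variable. The perturbed game has a pure saddle point if and only if $N=1$. For finite $X$, the event $N>1$ says that it is a generalized rock-paper-scissors matrix in the sense of Duersch, Oechssler, and Schipper (2010). We write $|\cdot|$ for the Euclidean norm.

\subsection{Gaussian Shocks}

In this subsection $G$ is a centered Gaussian process. Its covariance may be singular, and a nonzero mean could be absorbed into $\Delta$. For $g:X\longrightarrow\R$, let $\|g\|_G$ be the least $r\geq 0$ such that
\begin{equation*}
\Big|\sum_x\alpha(x)g(x)\Big|\ \leq\ r\,\Big(\operatorname{Var}\sum_x\alpha(x)G(x)\Big)^{1/2}
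\end{equation*}
for all finitely supported $\alpha$ with $\sum_x\alpha(x)=0$. We set $\|g\|_G=\infty$ if there is no such $r$. These $\alpha$ are the multiples of differences of finitely supported mixed actions.\footnote{Thus $\|\cdot\|_G$ is the Cameron-Martin norm of $G$ modulo constant functions.}

\begin{defin}[Radius]\label{radius} The game $(X,\Delta)$ has radius at most $R$ with respect to $G$ if there is a function $f:X\longrightarrow\R$ such that $\|\Delta(\cdot,y)-f\|_G\leq R$ for all $y\in X$.
\end{defin}

The games of radius zero are the additively separable games. A bound on the radius remains valid if we delete actions or add an additively separable game, however large. If $X$ is finite and the $G(x)$ are independent with variance $\sigma^2$, then $\sigma\|g\|_G$ is the Euclidean distance of $g$ from the constant vectors. For rock-paper-scissors we may then take $R^2=2/\sigma^2$. Correlated shocks are illustrated in Section~\ref{examples}.

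\begin{theo}\label{poisson} Let $G$ be a centered Gaussian shock, and let the symmetric zero-sum game $(X,\Delta)$ have radius at most $R<\infty$ with respect to $G$. Then for every integer $j\geq 0$,
\begin{equation}\label{main}
\Pr(N\leq 2j+1)\ \geq\ e^{-R^2/2}\sum_{i=0}^{j}\frac{(R^2/2)^i}{i!}.
\end{equation}
In particular, a pure saddle point exists with probability at least $e^{-R^2/2}$, and $\E N\leq 1+R^2$.
\end{theo}

We prepare the proof with two lemmata on finite games of the form
\begin{equation}\label{family}
\Delta^{z,c}(x,y)=z\,\phi(x)\cdot J\phi(y)+F(x)-F(y)+c\cdot\big(\phi(x)-\phi(y)\big).
\end{equation}
Here $\phi:X\longrightarrow\R^d$ and $F:X\longrightarrow\R$ are functions, $J$ is a skew-symmetric $d\times d$ matrix, $c\in\R^d$, and $z>0$ scales the interaction.

\begin{lem}\label{normal} Under the assumptions of Theorem~\ref{poisson}, let $X$ be finite. Then $\Delta_G=\Delta^{1,c}$ almost surely for some $d$, $\phi$, $F$, $J$ as above and a standard normal vector $c\in\R^d$. Moreover, there is $b\in\R^d$ with $|b+J\phi(y)|\leq R$ for all $y\in X$.
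\end{lem}

\noindent \textsc{Proof. } Fix $x_0\in X$. Let $c_1,\ldots,c_d$ be an orthonormal basis of the span of the random variables $G(x)-G(x_0)$, and write $G(x)-G(x_0)=c\cdot\phi(x)$. Then $c$ is standard normal, $\phi(x_0)=0$, and $\phi(X)$ spans $\R^d$. If $\sum_x\alpha(x)=0$, the standard deviation of $\sum_x\alpha(x)G(x)$ is $|\sum_x\alpha(x)\phi(x)|$. By Definition~\ref{radius}, $\sum_x\alpha(x)(\Delta(x,y)-f(x))$ is therefore a linear function of $\sum_x\alpha(x)\phi(x)$ with norm at most $R$. That is, there are vectors $a(y)$ with $|a(y)|\leq R$ and
\begin{equation*}
\Delta(x,y)-\Delta(x_0,y)-f(x)+f(x_0)=\phi(x)\cdot a(y).
\end{equation*}
Put $b=a(x_0)$ and $F(x)=\Delta(x,x_0)$. Subtracting the equation for $y=x_0$ gives
\begin{equation}\label{cross}
\Delta(x,y)-F(x)+F(y)=\phi(x)\cdot(a(y)-b).
\end{equation}
The left-hand side is skew-symmetric, so $\phi(x)\cdot(a(y)-b)=-\phi(y)\cdot(a(x)-b)$. Letting $\phi(x)$ run through a basis of $\R^d$, we see that $a(y)-b=J\phi(y)$ for some matrix $J$. This matrix is skew-symmetric because $\phi(X)$ spans $\R^d$. \hfill $\Box$\\

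Now fix any $\phi$, $F$, $J$ on a finite set $X$. For $u\in\R^d$ let $S(u)$ be the set of maximizers of $\phi(x)\cdot u+F(x)$. Call $m=\sum_xp(x)\phi(x)$ the \emph{mean} of the mixed action $p$. Then
\begin{equation}\label{optimal}
p\mbox{ is optimal in }\Delta^{z,c}\quad\Longleftrightarrow\quad p\mbox{ is concentrated on }S(c+zJm).
\end{equation}
The equilibria of all these games are thus described by a single set,
\begin{equation*}
\Gamma=\{(m,u): m\in\conv\phi(S(u))\},
\end{equation*}
which depends neither on $z$ nor on $c$. It is the disjoint union of the finitely many pieces $\Gamma_S=\conv\phi(S)\times U_S$, where $U_S=\{u:S(u)=S\}$ and empty pieces are omitted.

Let $E_S$ be the span of the vectors $\phi(x)-\phi(y)$ with $x,y\in S$, and let $k=\dim E_S$. We regard $k$ as a function on $\Gamma$. The set $\conv\phi(S)$ lies in a translate of $E_S$, and $U_S$ lies in a translate of $E_S^{\perp}$. Let $D_S\geq 0$ be the determinant of the skew-symmetric form $v\cdot Jw$ in an orthonormal basis of $E_S$. Define a measure $\nu$ on $\Gamma$ as follows: on $\Gamma_S$ it is $D_S$ times the product of $k$-dimensional Lebesgue measure in $m$ and $(d-k)$-dimensional Lebesgue measure in $u$. (In dimension zero, the determinant is one and Lebesgue measure is a unit mass.) Since $D_S=0$ for odd $k$, the function $k$ is even $\nu$-almost everywhere.

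\begin{lem}[Steiner formula]\label{steiner} For every $z>0$ and every measurable $h\geq 0$ on $\R^d$,
\begin{equation}\label{st}
\int_{\R^d}h(c)\,dc=\int_{\Gamma}z^k\,h(u-zJm)\,d\nu.
\end{equation}
Almost every $c$ equals $u-Jm$ for exactly one $(m,u)\in\Gamma$. This point lies in a piece with $D_S>0$, and the support size of $\Delta^{1,c}$ is $\dim E_S+1$. If $c$ has density $\rho$, the support size satisfies
\begin{equation}\label{law}
\Pr(N=n+1)=\int_{\{k=n\}}\rho(u-Jm)\,d\nu\qquad\mbox{for all } n\geq 0.
\end{equation}
\end{lem}

\noindent \textsc{Proof. } Define $\Phi_z:\Gamma\longrightarrow\R^d$ by $\Phi_z(m,u)=u-zJm$. By (\ref{optimal}), the preimages of $c$ correspond one-to-one to the means of the optimal strategies of $\Delta^{z,c}$. Hence $\Phi_z$ is onto by the minimax theorem. On $\Gamma_S$ the map is affine. Its linear part is block triangular with respect to $E_S\oplus E_S^{\perp}$, with absolute determinant $z^kD_S$. The images of the pieces with $D_S=0$ therefore form a null set $Z$.

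Suppose that $c$ has two preimages. The optimal means form a convex set, so $c$ has infinitely many preimages, and two of them lie in the same piece. On this piece $\Phi_z$ is not injective, so $D_S=0$ and $c\in Z$. Thus every $c\notin Z$ has exactly one preimage. Changing variables on each piece and adding up yields (\ref{st}).

Let $z=1$ and let $c\notin Z$ have the preimage $(m,u)\in\Gamma_S$. The optimal strategies are the mixed actions on $S$ with mean $m$. By Carath\'{e}odory's theorem, one of them uses at most $k+1$ actions. Fewer actions suffice only if $m$ is in the convex hull of at most $k$ points of $\phi(S)$. Such $m$ form a null subset of $\conv\phi(S)$, and the corresponding $c$ form a null subset of $\R^d$. Hence $N=k+1$ for almost every $c$, and the same change of variables yields (\ref{law}). \hfill $\Box$\\

\noindent \textsc{Proof of Theorem~\ref{poisson}. } Assume first that $X$ is finite, and use the representation of Lemma~\ref{normal}. Let $\gamma$ be the standard normal density on $\R^d$. On $\Gamma$ define
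\begin{equation*}
a=b+Jm,\qquad s=(u+b)\cdot a,\qquad \delta=\frac{R^2-|a|^2}{2},\qquad d\omega=\gamma(u+b)\,d\nu.
\end{equation*}
Since $m\in\conv\phi(X)$, we have $|a|\leq R$ and hence $0\leq\delta\leq R^2/2$.

We apply (\ref{st}) to the probability density $h(c)=\gamma(c+(1-z)b)$. Because
\begin{equation*}
h(u-zJm)=\gamma(u+b-za)=\gamma(u+b)\,e^{zs-z^2|a|^2/2},
\end{equation*}
multiplication by $e^{z^2R^2/2}$ gives
\begin{equation}\label{identity}
e^{z^2R^2/2}=\int_{\Gamma}z^k\,e^{zs+z^2\delta}\,d\omega\qquad\mbox{for all }z>0.
\end{equation}
The same computation for $z=1$ turns (\ref{law}) into
\begin{equation}\label{target}
e^{R^2/2}\Pr(N\leq 2j+1)=\int_{\{k\leq 2j\}}e^{s+\delta}\,d\omega.
\end{equation}

On each piece of $\Gamma$, the variable $m$ is bounded and $\omega$ has a Gaussian density in $u$. As $|s|\leq R|u+b|$, it follows that $\int e^{t|s|}d\omega<\infty$ for every $t$. We may therefore expand the right-hand side of (\ref{identity}) in powers of $z$ and compare coefficients. Let $T_n(s)=\sum_{r=0}^{n}s^r/r!$. Adding the coefficients of $z^0,z^1,\ldots,z^{2j+1}$ on both sides, and recalling that $k$ is even, we obtain
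\begin{equation}\label{truncated}
\sum_{i=0}^{j}\frac{(R^2/2)^i}{i!}=\int_{\{k\leq 2j\}}\ \sum_{i=0}^{j-k/2}\frac{\delta^i}{i!}\,T_{2j+1-k-2i}(s)\,d\omega.
\end{equation}
Every Taylor polynomial in (\ref{truncated}) has \emph{odd} degree. For odd $n$ we have $T_n(s)\leq e^s$ for all real $s$, since the remainder $e^{\xi}s^{n+1}/(n+1)!$ is nonnegative. Together with $\delta\geq 0$, this shows that the integrand in (\ref{truncated}) is at most $e^{s+\delta}$. Comparison with (\ref{target}) proves (\ref{main}).

For compact $X$, choose finite sets $X_1\subseteq X_2\subseteq\cdots$ with dense union. Each restricted game has radius at most $R$, so its support size $N_n$ satisfies (\ref{main}). The event that $N_n\leq 2j+1$ for infinitely many $n$ then has probability at least the right-hand side of (\ref{main}). On this event, pass to a subsequence along which the $2j+1$ actions and their probabilities converge. The limit $p$ satisfies $\Delta_G(x,p)\leq 0$ on a dense set and hence on $X$. Thus $N\leq 2j+1$.

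Finally, (\ref{main}) says that $N$ is stochastically dominated by $1+2L$ with $L$ Poisson of mean $R^2/2$. This gives $\E N\leq 1+R^2$. \hfill $\Box$\\

The bound is approached by playing many weak circular versions of rock-paper-scissors at once.

\begin{prop}\label{sharp} For every $R>0$ there is a sequence of finite symmetric zero-sum games with Gaussian shocks, each of radius at most $R$, along which $(N-1)/2$ converges in distribution to the Poisson law with mean $R^2/2$.
\end{prop}

\noindent \textsc{Proof. } Let $Y$ be the vertex set of a regular $q$-gon inscribed in the unit circle, and let $Q$ be the rotation of the plane by a right angle. Put $X=Y^n\subset\R^{2n}$, $\lambda=R/\sqrt{n}$, and
\begin{equation*}
\Delta(x,y)=\lambda\sum_{i=1}^{n}x_i\cdot Qy_i,\qquad G(x)=\sum_{i=1}^{n}c_i\cdot x_i,
\end{equation*}
with independent standard normal $c_i\in\R^2$. Then $\|\Delta(\cdot,y)\|_G\leq\lambda\sqrt{n}=R$. The perturbed game has the form (\ref{family}) with $z=1$, $\phi(x)=x$, $F=0$, and $J$ block diagonal with blocks $\lambda Q$.

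The set $S(u)$ is a product. Its $i$th factor is all of $Y$ if $u_i=0$, and consists of one or two vertices otherwise. If some factor consists of two vertices, then $D_S=0$. By Lemma~\ref{steiner}, $(N-1)/2$ is therefore almost surely the number of $i$ with $u_i=0$. The equation $c=u-Jm$ can be solved block by block, and its solution in $\Gamma$ is almost surely unique. So $u_i=0$ if and only if $c_i\in-\lambda Q\conv Y$. It follows that $(N-1)/2$ is binomial with $n$ trials. As $q\to\infty$, the success probability tends to $\Pr(|c_i|<\lambda)=1-e^{-R^2/(2n)}$. Now let $n\to\infty$, with $q$ growing sufficiently fast. \hfill $\Box$\\

One might suspect that for small $R$ the shock simply makes one action dominant. The next example shows that a small radius alone achieves nothing. Theorem~\ref{poisson} depends on the zero-sum property.

\begin{ex}\label{generalsum} Fix $\varepsilon>0$ and let $r(y)=y-\varepsilon\lfloor y/\varepsilon\rfloor\in[0,\varepsilon)$. Let $X$ consist of the multiples of $1/n$ in $[-n,n]$. Consider the symmetric two-player game with payoffs $\pi(x,y)+G(x)$, where $\pi(x,y)=x\,r(y)-x^2/2$ and $G(x)=cx$ with $c$ standard normal. For $f(x)=-x^2/2$ we have $\|\pi(\cdot,y)-f\|_G<\varepsilon$ for all $y$. A best reply to $y$ is an action nearest to $c+r(y)$. If $|c|+\varepsilon\leq n$, a pure Nash equilibrium $(x,y)$ thus satisfies
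\begin{equation*}
|x-c-r(y)|\leq\frac{1}{2n}\quad\mbox{and}\quad|y-c-r(x)|\leq\frac{1}{2n}.
\end{equation*}
Hence $2c$ is within $1/n$ of $x-r(x)+y-r(y)$, which is a multiple of $\varepsilon$. The probability that a pure equilibrium exists tends to zero as $n\to\infty$.
\end{ex}

\subsection{Independent Shocks}

Now let $X$ be finite and let each action receive its own independent shock. We look for a bound that depends only on the largest payoff.

\begin{defin}[Dispersed shock] A shock $G$ is dispersed if the variables $G(x)$ are independent and each of them has a density $\rho_x$ for which $e^t\rho_x(t)$ is nondecreasing in $t$.
\end{defin}

The standard Gumbel (logit), exponential, Laplace, logistic, and Cauchy distributions all qualify. Shocks of scale $\sigma$ are covered by dividing all payoffs by $\sigma$.

\begin{theo}\label{independent} Let $(X,\Delta)$ be a finite symmetric zero-sum game such that, for some function $f$, we have $|\Delta(x,y)-f(x)+f(y)|\leq M$ for all $x,y\in X$. Let $G$ be a dispersed shock. Then $\Pr(N=1)\geq e^{-M}$, the support size $N$ is almost surely odd, and
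\begin{equation}\label{tail}
\Pr(N=2\ell+1)\leq\Big(\frac{75M^2}{\ell}\Big)^{\ell}\qquad\mbox{for all }\ell\geq 1.
\end{equation}
Consequently, $\E N\leq 1+600M^2$.
\end{theo}

The bound on $\Pr(N=1)$ is elementary and follows an argument of Kalai and Vempala (2005). The substance of the theorem is (\ref{tail}). The difficulty is that the number of possible supports is unbounded, and the following lemma overcomes it.

\begin{lem}\label{logit} Let $A$ be a skew-symmetric function on $X\times X$ with $X$ finite, and let $f:X\longrightarrow\R$. Let $p_0,\ldots,p_k>0$, and let $X_0,\ldots,X_k$ be nonempty subsets of $X$. For $\mathbf{x}\in X_0\times\cdots\times X_k$ put $g_{\mathbf{x}}=f+\sum_jp_jA(\cdot,x_j)$. Then
\begin{equation*}
\sum_{\mathbf{x}}\ \prod_{i=0}^{k}\frac{e^{g_{\mathbf{x}}(x_i)}}{\sum_{y\in X_i}e^{g_{\mathbf{x}}(y)}}\ \leq\ 1.
\end{equation*}
\end{lem}

\noindent \textsc{Proof. } Let $H_i(y)$, for $0\leq i\leq k$ and $y\in X_i$, be independent standard Gumbel variables. Call $\mathbf{x}$ \emph{stable} if for every $i$ the action $x_i$ is the unique maximizer of $g_{\mathbf{x}}+H_i$ on $X_i$. By the logit formula (McFadden, 1974), the term of $\mathbf{x}$ in the sum is the probability that $\mathbf{x}$ is stable. It suffices to show that at most one $\mathbf{x}$ is stable.

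Suppose that $\mathbf{x}\neq\mathbf{y}$ are both stable. Adding the two optimality conditions for the index $i$ gives
\begin{equation*}
g_{\mathbf{x}}(x_i)-g_{\mathbf{x}}(y_i)+g_{\mathbf{y}}(y_i)-g_{\mathbf{y}}(x_i)\geq 0,
\end{equation*}
with strict inequality if $x_i\neq y_i$. Multiplying by $p_i$ and summing yields
\begin{equation*}
\sum_{i,j}p_ip_j\big[A(x_i,x_j)-A(y_i,x_j)+A(y_i,y_j)-A(x_i,y_j)\big]>0.
\end{equation*}
But the bracket changes sign when $i$ and $j$ are exchanged, so the sum is zero. \hfill $\Box$\\

\noindent \textsc{Proof of Theorem~\ref{independent}. } The nondecreasing function $e^t\rho_x(t)$ tends to zero as $t\to-\infty$, because $\rho_x$ is integrable. With $d\mu_x(s)=e^{-s}\,d(e^s\rho_x(s))$ we thus have $\rho_x(t)=\int_{s\leq t}e^{-(t-s)}d\mu_x(s)$ for almost all $t$. Integrating over $t$ shows that $\mu_x$ is a probability measure. So $G(x)$ is distributed as the sum of a standard exponential variable and an independent variable with law $\mu_x$. We condition on the latter variables and absorb them into $\Delta$ and $f$. Hence we may assume that each $G(x)$ is standard exponential. Write $A(x,y)=\Delta(x,y)-f(x)+f(y)$.

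An action $x$ is optimal if $f(x)+G(x)$ exceeds $f(y)+G(y)$ by more than $M$ for all $y\neq x$. Since $\Pr(G(x)>t+M)\geq e^{-M}\Pr(G(x)>t)$ for all $t$, this has at least $e^{-M}$ times the probability that $x$ is the unique maximizer of $f+G$. Summing over $x$ gives $\Pr(N=1)\geq e^{-M}$.

Next fix $k\geq 1$ and distinct actions $x_0,\ldots,x_k$, which form a set $S$. For positive probabilities $p=(p_0,\ldots,p_k)$, with coordinates $p_1,\ldots,p_k$, let $g=f+\sum_jp_jA(\cdot,x_j)$. The corresponding mixed action is optimal if and only if, for some $v$,
\begin{equation*}
G(x)=v-g(x)\ \mbox{ for }x\in S,\qquad G(x)\leq v-g(x)\ \mbox{ for }x\notin S.
\end{equation*}
The map from $(v,p_1,\ldots,p_k)$ to $(v-g(x))_{x\in S}$ is affine. Subtracting its first component from the others shows that its absolute determinant is $D=|\det(V^{T}A_SV)|$. Here $A_S$ is the restriction of $A$ to $S$, and $V$ has the columns $e_1-e_0,\ldots,e_k-e_0$. The probability that some optimal strategy has support $S$ is therefore
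\begin{equation}\label{supportS}
D\int\!\!\int_{v\geq\max g}\ \prod_{x\in S}e^{g(x)-v}\prod_{x\notin S}\big(1-e^{g(x)-v}\big)\,dv\,dp.
\end{equation}
This is also true if $D=0$, since the affine map then has a null image. For odd $k$ we have $D=0$, so $N$ is almost surely odd.

For $0\leq t\leq 1$ we have $1\leq e^{1-t}$ and $1-t\leq e^{-t}$. We apply the first inequality for $x\in S$ and the second for $x\notin S$, with $t=e^{g(x)-v}$. The inner integral in (\ref{supportS}) is then at most
\begin{equation}\label{inner}
e^{k+1}\int_{\R}\ \prod_{x\in S}e^{g(x)-v}\exp\Big(-\sum_{y\in X}e^{g(y)-v}\Big)dv=e^{k+1}\,k!\,\prod_{i=0}^{k}\frac{e^{g(x_i)}}{\sum_{y\in X}e^{g(y)}}.
\end{equation}
To bound $D$, note that $\det(V^TV)=k+1$. Hence $D=(k+1)|\det(U^TA_SU)|$, where the columns of $U$ are an orthonormal basis of the range of $V$. The squared singular values of $U^TA_SU$ add up to at most $\sum_{x,y\in S}A(x,y)^2\leq k(k+1)M^2$. The inequality of arithmetic and geometric means gives
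\begin{equation}\label{det}
D\leq(k+1)\big((k+1)M^2\big)^{k/2}.
\end{equation}

Now sum (\ref{supportS}) over all ordered tuples of distinct actions, which counts each support $(k+1)!$ times. We insert (\ref{inner}) and (\ref{det}) and apply Lemma~\ref{logit} for each fixed $p$. As $p$ ranges over a simplex of volume $1/k!$, we find
\begin{equation*}
\Pr(N=k+1)\ \leq\ \frac{e^{k+1}\big((k+1)M^2\big)^{k/2}}{k!}\ \leq\ e^{2k+1}\Big(\frac{M^2}{k+1}\Big)^{k/2}.
\end{equation*}
The last step uses $(k+1)^k/k!=\prod_{i=1}^{k}(1+1/i)^i\leq e^k$. For $k=2\ell$ the right-hand side is at most $(e^5M^2/(2\ell))^{\ell}$, which proves (\ref{tail}). Splitting the expectation at $\ell=150M^2$ gives
\begin{equation*}
\E\,\frac{N-1}{2}\ \leq\ 150M^2+75M^2\sum_{\ell\geq 1}2^{-(\ell-1)}=300M^2.
\end{equation*}
This completes the proof. \hfill $\Box$\\

The quadratic dependence on $M$ cannot be improved.

\begin{prop}\label{lower} There is $\kappa>0$ with the following property. For all sufficiently large $M$ there is a finite symmetric zero-sum game with payoffs in $[-M,M]$ such that, under independent standard exponential shocks, $N\geq\kappa M^2$ with probability at least $1/2$.
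\end{prop}

\noindent \textsc{Proof. } Let $B$ be a skew-symmetric $n\times n$ matrix with independent fair signs above the diagonal. Write $w^+$ for the positive part of a vector $w$. We claim that for some constant $\beta\in(0,1/2)$ and all large $n$, with positive probability
\begin{equation}\label{spread}
|(Bp)^+|\geq\frac{\sqrt{n}}{24}\,|p|\quad\mbox{for all $p\in\R^n$ with at most $\beta n$ nonzero coordinates.}
\end{equation}

Fix such a $p$ with $|p|=1$. Outside the support of $p$, the coordinates of $Bp$ are independent and symmetric, with variance one and fourth moment at most three. By the Paley-Zygmund inequality, each of them is at least $1/2$ with probability at least $3/32$. By Hoeffding's inequality, at least $n/32$ of them are that large, except with probability at most $e^{-n/2048}$. In that case $|(Bp)^+|\geq\sqrt{n}/12$.

The operator norm of $B$ is at most $C\sqrt{n}$ with probability tending to one, where $C$ is an absolute constant (apply Vershynin, 2018, Theorem 4.4.5, to the upper triangle of $B$). The unit spheres of all coordinate subspaces of dimension $\lfloor\beta n\rfloor$ have $1/(24C)$-nets with at most $\binom{n}{\lfloor\beta n\rfloor}(1+48C)^{\beta n}$ points in total. This number is at most $e^{n/4096}$ if $\beta$ is small. A union bound over the nets, together with $|w^+-\tilde{w}^+|\leq|w-\tilde{w}|$, proves the claim.

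Let $n=\lfloor(M/96)^2\rfloor$, choose $B$ satisfying (\ref{spread}), and put $\Delta=MB$. An optimal strategy $p$ of $\Delta_G$ satisfies $M(Bp)_x\leq G\cdot p-G(x)\leq|G|\,|p|$ for all $x$. Hence $M|(Bp)^+|\leq\sqrt{n}\,|G|\,|p|$. If $p$ uses at most $\beta n$ actions, (\ref{spread}) implies $|G|\geq M/24\geq 4\sqrt{n}$. Since $\E|G|^2=2n$, this has probability less than $1/2$ by Markov's inequality. \hfill $\Box$

\subsection{Games without Symmetry}

Consider now a finite two-player zero-sum game with action sets $X$ and $Y$ in which player 1 receives $\pi(x,y)+G_1(x)-G_2(y)$, where the shocks $G_1$ and $G_2$ are independent. Let $K$ be the least number such that each player has an optimal strategy with at most $K$ actions.

\begin{prop}\label{nonsym} In a finite two-player zero-sum game with independent shocks $G_1$ and $G_2$, the following statements hold.
\begin{itemize}
\item[(i)] Let the shocks be centered Gaussian. Suppose that for some functions $f_1,f_2$ we have $\|\pi(\cdot,y)-f_1\|_{G_1}\leq R_1$ for all $y$ and $\|\pi(x,\cdot)-f_2\|_{G_2}\leq R_2$ for all $x$. Then $K-1$ is stochastically dominated by the Poisson law with mean $(R_1^2+R_2^2)/2$.

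\item[(ii)] Let the shocks be dispersed. Suppose that for some functions $f_1,f_2$ we have $|\pi(x,y)-f_1(x)+f_2(y)|\leq M$ for all $x,y$. Then $\Pr(K=\ell+1)\leq(e^6M^2/\ell)^{\ell}$ for all $\ell\geq 1$.
\end{itemize}
\end{prop}

\noindent \textsc{Proof. } (i) We use von Neumann's symmetrization (see Gale, Kuhn, and Tucker, 1950). On $X\times Y$ let
\begin{equation*}
\Delta((x,y),(x',y'))=\pi(x,y')-\pi(x',y),\qquad G(x,y)=G_1(x)+G_2(y).
\end{equation*}
A mixed action is optimal in $\Delta_G$ if and only if its marginals are optimal in the original perturbed game. By independence and the Cauchy-Schwarz inequality, $\Delta$ has radius at most $(R_1^2+R_2^2)^{1/2}$, with $f(x,y)=f_1(x)-f_2(y)$.

In Lemma~\ref{normal}, with base point $(x_0,y_0)$, choose separate bases for the two shocks, so that $\phi(x,y)=(\phi_1(x),\phi_2(y))$. We have $F(x,y)=\pi(x,y_0)-\pi(x_0,y)$. The left-hand side of (\ref{cross}) vanishes if both actions lie in $X\times\{y_0\}$ or both lie in $\{x_0\}\times Y$. Hence the diagonal blocks of $J$ are zero. Every set $S(u)$ is a product $S_1\times S_2$, so $E_S=E_1\oplus E_2$, and $D_S>0$ forces $\dim E_1=\dim E_2$. By Lemma~\ref{steiner}, this common dimension is almost surely $(N-1)/2$. Carath\'{e}odory's theorem, applied to each factor, yields an optimal product strategy whose marginals use at most $(N-1)/2+1$ actions. Now apply Theorem~\ref{poisson}.

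(ii) As in the proof of Theorem~\ref{independent}, we may assume exponential shocks. Put $B(x,y)=\pi(x,y)-f_1(x)+f_2(y)$. A pair $(p,q)$ with supports $S$ and $T$ is optimal if and only if $f_1+Bq+G_1$ attains its maximum $v_1$ throughout $S$, and $f_2-B^Tp+G_2$ attains its maximum $v_2$ throughout $T$. These conditions express the shocks on $S$ and $T$ as an affine function of $(v_1,v_2,p,q)$. Its absolute determinant is that of
\begin{equation*}
\begin{pmatrix}0&-C\\ C^T&0\end{pmatrix},\qquad C=V_S^T\,B_{S\times T}\,V_T,
\end{equation*}
where $V_S$ and $V_T$ are defined like $V$ above. It is zero unless $|S|=|T|$. For $|S|=|T|=\ell+1$, the argument for (\ref{det}) gives $(\det C)^2\leq(\ell+1)^2((\ell+1)^2M^2/\ell)^{\ell}$.

We bound the integrals over $v_1$ and $v_2$ by (\ref{inner}). Then we apply Lemma~\ref{logit} on the disjoint union of $X$ and $Y$, with $f=(f_1,f_2)$, with $A(x,y)=-A(y,x)=B(x,y)$ for $x\in X$ and $y\in Y$, and with $A=0$ otherwise. There are $\ell+1$ indices with action set $X$ and weights $p$, and $\ell+1$ indices with action set $Y$ and weights $q$. The result is
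\begin{equation*}
\Pr(K=\ell+1)\ \leq\ \frac{e^{2\ell+2}}{(\ell!)^2}\Big(\frac{(\ell+1)^2M^2}{\ell}\Big)^{\ell}\ \leq\ e^{4\ell+2}\Big(\frac{M^2}{\ell}\Big)^{\ell},
\end{equation*}
which implies the claim. \hfill $\Box$

\section{Applications to Relative Payoff Games}

\subsection{Evolutionary Stability under Random Costs}

Let $(X,\pi)$ be a symmetric two-player game, not necessarily zero-sum, with $X$ compact and $\pi$ continuous. Its \emph{relative payoff game} is the symmetric zero-sum game $\Delta(x,y)=\pi(x,y)-\pi(y,x)$. The following notion is due to Schaffer (1988).

\begin{defin}[fESS] A pure or mixed action $p$ is a finite population evolutionary stable strategy (fESS) of $(X,\pi)$ if $\pi(p,x)\geq\pi(x,p)$ for all $x\in X$.
\end{defin}

Thus the fESS are exactly the optimal strategies of the relative payoff game. If a shock changes the payoffs to $\pi(x,y)+G(x)$, the relative payoff game becomes $\Delta_G$. Theorems~\ref{poisson} and~\ref{independent} therefore have the following consequence.

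\begin{cor}\label{fess} Let $(X,\pi)$ have the relative payoff game $(X,\Delta)$, and consider the game with payoffs $\pi(x,y)+G(x)$.
\begin{itemize}
\item[(i)] Let $G$ be centered Gaussian and let $\Delta$ have radius at most $R$. Then a pure fESS exists with probability at least $e^{-R^2/2}$, and the smallest support of a fESS has expected size at most $1+R^2$.

\item[(ii)] Let $X$ be finite, let $G$ be dispersed, and let $\Delta$ be uniformly within $M$ of an additively separable game. Then a pure fESS exists with probability at least $e^{-M}$, and the smallest support of a fESS has expected size at most $1+600M^2$.
\end{itemize}
\end{cor}

Terms of $\pi$ that depend on one action only, or that are symmetric in the two actions, do not affect $R$ or $M$. Duersch, Oechssler, and Schipper (2010, Corollary 7) treat the games that consist of such terms alone. Corollary~\ref{fess} measures how existence deteriorates when other terms are present. In Example~\ref{generalsum}, by contrast, we saw that no bound of the kind in (i) holds for pure Nash equilibria in terms of the radius of $\pi$ itself.

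\subsection{Examples\label{examples}}

In the first two examples the shock is a multiple of a standard Brownian motion $W$. Let $X$ lie in an interval $I$, let $G=\sigma W$, and let $g$ be absolutely continuous on $I$. Then
\begin{equation}\label{brown}
\|g\|_G^2\leq\frac{1}{\sigma^2}\int_I g'(t)^2\,dt.
\end{equation}
To see this, let $\sum_x\alpha(x)=0$ and put $\beta(t)=\sum_{x>t}\alpha(x)$. Then $\sum_x\alpha(x)g(x)=\int_I\beta g'$, while $\sum_x\alpha(x)G(x)$ has variance $\sigma^2\int_I\beta^2$. The Cauchy-Schwarz inequality gives (\ref{brown}).

\begin{ex}[Lipschitz Games] Let $X\subseteq[0,1]$ be closed, and let $\Delta$ be Lipschitz in its first argument with constant $\Lambda$. Each $\Delta(\cdot,y)$ extends to $[0,1]$ with the same constant. For $G=\sigma W$, inequality (\ref{brown}) allows $R=\Lambda/\sigma$. Hence a pure fESS exists with probability at least $\exp(-\Lambda^2/(2\sigma^2))$, and $\E N\leq 1+\Lambda^2/\sigma^2$. The relative payoffs may have any number of peaks.
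\end{ex}

\begin{ex}[Rent Seeking] Two players choose bids from a compact set $X\subset(0,\infty)$, with payoffs $\pi(x,y)=v\,x^r/(x^r+y^r)-C(x)$. The prize $v>0$, the exponent $r>0$, and the continuous cost function $C$ are arbitrary. In the logarithmic bids $t=\log x$ and $t'=\log y$, the relative payoff is $v\tanh(r(t-t')/2)$ plus an additively separable term. Let $G(x)=\sigma W(\log x)$, with $W$ a two-sided Brownian motion. Since $\int_{\R}\cosh^{-4}=4/3$, inequality (\ref{brown}) allows $R^2=2rv^2/(3\sigma^2)$. For every such set of bids, a pure fESS thus exists with probability at least $\exp(-rv^2/(3\sigma^2))$.
\end{ex}

\begin{ex}[Multiproduct Cournot Duopoly] Two firms choose output vectors from a compact set $X\subset\R^d$ that lies in a ball of radius $r$. Indivisible goods are allowed. Profits are $\pi(x,y)=x\cdot(a-B(x+y))-C(x)$ with $C$ continuous. The marginal costs of the $d$ goods receive independent centered normal shocks with variance $\sigma^2$, common to both firms. Up to an additively separable term, the relative payoff is $x\cdot(B^T-B)y$. We may therefore take $R=r\|B-B^T\|/\sigma$, where $\|\cdot\|$ is the operator norm. A pure fESS exists with probability at least $\exp(-r^2\|B-B^T\|^2/(2\sigma^2))$. Thus the probability that there is none is at most quadratic in the asymmetry of the cross-price effects.
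\end{ex}

\begin{ex}[Electoral Competition] Two parties choose among finitely many platforms. The winner under an arbitrary majority relation receives $1$, the loser receives $0$, and ties are split. In addition, running on platform $x$ is worth $\sigma G(x)$ to either party, where the $G(x)$ are independent standard Gumbel variables. Corollary~\ref{fess}(ii) applies with $M=1/\sigma$. The smallest set of platforms that supports a fESS has expected size at most $1+600/\sigma^2$, whatever the number of platforms and the preferences of the voters.
\end{ex}

\begin{thebibliography}{99}

\bibitem{althofer} Alth\"{o}fer, I. (1994). On sparse approximations to randomized strategies and convex combinations, \emph{Linear Algebra and its Applications} 199, 339--355.

\bibitem{amelunxen} Amelunxen, D. and P. B\"{u}rgisser (2015). Intrinsic volumes of symmetric cones and applications in convex programming, \emph{Mathematical Programming} 149, 105--130.

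\bibitem{attias} Attias, I., Y. Dagan, C. Daskalakis, R. Yao, and M. Zampetakis (2025). Smoothed analysis of Nash equilibrium and fixed point computation, and efficiency of the homotopy method, arXiv:2501.10884.

\bibitem{brandl} Brandl, F. (2017). The distribution of optimal strategies in symmetric zero-sum games, \emph{Games and Economic Behavior} 104, 674--680.

\bibitem{chevet} Chevet, S. (1976). Processus Gaussiens et volumes mixtes, \emph{Zeitschrift f\"{u}r Wahrscheinlichkeitstheorie und verwandte Gebiete} 36, 47--65.

\bibitem{dos} Duersch, P., J. Oechssler, and B. C. Schipper (2010). Pure saddle points and symmetric relative payoff games, arXiv:1003.4277.

\bibitem{gkt} Gale, D., H. W. Kuhn, and A. W. Tucker (1950). On symmetric games, in: \emph{Contributions to the Theory of Games I}, Princeton University Press, 81--87.

\bibitem{goldman} Goldman, A. J. (1957). The probability of a saddlepoint, \emph{American Mathematical Monthly} 64, 729--730.

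\bibitem{harsanyi} Harsanyi, J. C. (1973). Games with randomly disturbed payoffs: A new rationale for mixed-strategy equilibrium points, \emph{International Journal of Game Theory} 2, 1--23.

\bibitem{iimura} Iimura, T. and T. Watanabe (2016). Pure strategy equilibrium in finite weakly unilaterally competitive games, \emph{International Journal of Game Theory} 45, 719--729.

\bibitem{jonasson} Jonasson, J. (2004). On the optimal strategy in a random game, \emph{Electronic Communications in Probability} 9, 132--139.

\bibitem{kalai} Kalai, A. and S. Vempala (2005). Efficient algorithms for online decision problems, \emph{Journal of Computer and System Sciences} 71, 291--307.

\bibitem{kaplansky} Kaplansky, I. (1945). A contribution to von Neumann's theory of games, \emph{Annals of Mathematics} 46, 474--479.

\bibitem{lipton} Lipton, R. J. and N. E. Young (1994). Simple strategies for large zero-sum games with applications to complexity theory, \emph{Proceedings of the 26th ACM Symposium on Theory of Computing}, 734--740.

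\bibitem{lotz} Lotz, M., M. B. McCoy, I. Nourdin, G. Peccati, and J. A. Tropp (2020). Concentration of the intrinsic volumes of a convex body, in: \emph{Geometric Aspects of Functional Analysis}, Springer. arXiv:1810.12412.

\bibitem{mccoy} McCoy, M. B. and J. A. Tropp (2014). From Steiner formulas for cones to concentration of intrinsic volumes, \emph{Discrete and Computational Geometry} 51, 926--963.

\bibitem{mcfadden} McFadden, D. (1974). Conditional logit analysis of qualitative choice behavior, in: \emph{Frontiers in Econometrics}, Academic Press, 105--142.

\bibitem{mclennan} McLennan, A. (2005). The expected number of Nash equilibria of a normal form game, \emph{Econometrica} 73, 141--174.

\bibitem{mcmullen} McMullen, P. (1991). Inequalities between intrinsic volumes, \emph{Monatshefte f\"{u}r Mathematik} 111, 47--53.

\bibitem{radzik} Radzik, T. (1991). Saddle point theorems, \emph{International Journal of Game Theory} 20, 23--32.

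\bibitem{samelson} Samelson, H., R. M. Thrall, and O. Wesler (1958). A partition theorem for Euclidean $n$-space, \emph{Proceedings of the American Mathematical Society} 9, 805--807.

\bibitem{schaffer} Schaffer, M. E. (1988). Evolutionarily stable strategies for a finite population and a variable contest size, \emph{Journal of Theoretical Biology} 132, 469--478.

\bibitem{shapley} Shapley, L. S. (1964). Some topics in two-person games, in: \emph{Advances in Game Theory}, Princeton University Press, 1--28.

\bibitem{stein} Stein, N. D., A. Ozdaglar, and P. A. Parrilo (2008). Separable and low-rank continuous games, \emph{International Journal of Game Theory} 37, 475--504.

\bibitem{vershynin} Vershynin, R. (2018). \emph{High-Dimensional Probability}, Cambridge University Press.

\end{thebibliography}

\end{document}
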